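\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,natbib}
\usepackage{url,hyperref}

\newcommand{\N}{\ensuremath{\mathbb{N}}}
\newcommand{\PP}{\ensuremath{\mathbb{P}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\title{On a pathwise bound for the runtime of Monte Carlo multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider several hypotheses whose random p-values are accessible only through Monte Carlo simulation, and an algorithm which decides a hypothesis once a confidence interval for its p-value has cleared the testing thresholds. A theorem of Hahn states that the time until at most two decisions are pending has a finite mean. This article gives a short proof, which consists in taking the expectation of one pathwise inequality. It needs neither a tail bound nor the distribution of an order statistic, and it allows the simulations for different hypotheses to be arbitrarily dependent.
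\end{abstract}

\textit{Keywords:}
confidence sequence; finite expected runtime; Monte Carlo test; multiple testing; pathwise inequality.

\section{Introduction}
\label{sec:introduction}
Consider $m \in \N$ hypotheses with p-values $p_1,\ldots,p_m$ which cannot be evaluated exactly, so that each has to be estimated from a stream of bootstrap samples or random permutations. Some algorithms for this task cap the number of simulations \citep{BesagClifford1991, Sandve2011}. Others base their decisions on confidence intervals for the p-values, which lets them bound the probability of an error caused by the simulation \citep{GuoPeddada2008, GandyHahn2014, GandyHahn2016}.

Such a bound is expensive when a p-value lies close to a threshold. If the distribution function of a random p-value has a positive derivative at the threshold, one decision already takes infinite expected time \cite[Section~3.1]{Gandy2009}. One remedy is to replace thresholds by overlapping intervals \citep{GandyHahnDing2017}, and another is to leave a few decisions open. For the stopping boundaries of \cite{Gandy2009} and a p-value distribution function which is Lipschitz near the threshold, \citet[Theorem~2.1]{GandyRubinDelanchy2013} showed that abandoning two streams makes the expected time finite. \citet[Theorem~1]{Hahn2018} proved this for several thresholds and for any confidence intervals which shrink fast enough.

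The contribution of this article is a simpler proof of the theorem of \cite{Hahn2018}, in its full generality (Section~\ref{sec:finite}). The same proof covers dependent simulations and p-values with a bounded joint density (Section~\ref{sec:dependent}). It is given in the Appendix and uses no result from the works cited here.

The proof borrows a classical device: the number of large estimation errors is dominated by a series of powers of these errors. This is the idea of Cantelli's fourth moment proof of the strong law of large numbers \cite[see][Section~7.2]{Williams1991}, and sharper results on such counts are due to \cite{HsuRobbins1947} and \cite{HjortFenstad1992}. What is added here is a comparison of the errors with the \textit{product} of the distances of the p-values to the thresholds, which treats all hypotheses at once.

\subsection{The earlier proofs go through the tail of a single runtime}
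\label{sec:earlier}
Let $\tau$ be the runtime for one hypothesis, let $D$ be the distance of its p-value to the thresholds, and suppose the confidence intervals have length $o(n^\gamma)$ after $n$ simulations. \cite{Hahn2018} bounds the distribution function of $D$ and splits the event $\{\tau>t\}$ at the moving cut-off $D=t^\gamma$. The inequality of \cite{Hoeffding1963} handles the part above the cut-off, and a comparison of the two parts for large $t$ gives $\PP(\tau>t)=O(t^\gamma)$. This estimate is inserted into the formula for the distribution of an order statistic of independent, identically distributed variables, which is then integrated term by term. The argument of \cite{GandyRubinDelanchy2013} also rests on Hoeffding's inequality and on the tail of a single runtime.

The proof below does not estimate the probability of any event. The runtime itself is bounded by a product of two factors. One is controlled by the fourth moment of a sample mean, and the other by the integrability of $|x|^{-\theta}$ at the origin for $\theta<1$.

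\section{All but two decisions in expected finite time}
\label{sec:finite}
Fix thresholds $0<\alpha_1 \leq \cdots \leq \alpha_m<1$, and put $\alpha_0=0$ and $\alpha_{m+1}=1$. These points cut $[0,1]$ into cells, and the aim is to find the cell of each p-value. The vector $p=(p_1,\ldots,p_m)$ is random, and
\[
D_i=\min_{0 \leq j \leq m+1}|p_i-\alpha_j| \leq 1
\]
is the distance from $p_i$ to the nearest endpoint of a cell.

Given $p$, the simulations for hypothesis $i$ form a sequence of independent Bernoulli($p_i$) variables. After $n \geq 1$ of them, $\hat p_{i,n}$ denotes their average and $g_i(n)$ the length of the confidence interval for $p_i$. The following requirement is Condition~2 of \cite{Hahn2018}.

\begin{condition}
\label{condition:ci}
The $n$th interval for $p_i$ contains $\hat p_{i,n}$, and there is a $\gamma \in (-\frac12,-\frac13)$ such that $g_i(n)=o(n^\gamma)$ for every $i$.
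\end{condition}

As in that article, the bound is understood to be uniform over the outcomes if the lengths are random. The runtime for hypothesis $i$ is
\[
\tau_i=\inf\{n \geq 1: |\hat p_{i,n}-p_i|<D_i/2,\ g_i(n)<D_i/2\},
\]
with $\inf\emptyset=\infty$. At time $\tau_i$, every point of the confidence interval is at distance less than $D_i$ from $p_i$. An algorithm which waits for the interval to fit into a cell has therefore stopped by then. Write $\tau_{(1)} \leq \cdots \leq \tau_{(m)}$ for the ordered runtimes.

\begin{theorem}[\citealp{Hahn2018}]
\label{thm:main}
Suppose that $m \geq 3$, that $p_1,\ldots,p_m$ are independent with bounded densities, and that Condition~\ref{condition:ci} holds. Then $\E(\tau_{(m-s)})<\infty$ whenever $2 \leq s<m$.
\end{theorem}

Independence is implicit in the original statement, whose proof takes $\tau_1,\ldots,\tau_m$ to be independent and identically distributed. Section~\ref{sec:dependent} shows that it can be weakened but not omitted.

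The proof of Theorem~\ref{thm:main} is in Appendix~\ref{sec:proof}. Its idea is that while three decisions are pending, the product $D_1 \cdots D_m$ is at most $(2R_n)^3$, where $R_n$ is the largest estimation error or interval length at time $n$. Summing over $n$ turns this observation into a bound on the runtime.

The estimates and the intervals enter the proof only through their conditional fourth moments. Hence it also applies in the following situations.
\begin{enumerate}
\item \cite{Hahn2018} allows the average to be replaced by any estimate obeying a Hoeffding type inequality, $\PP(|\hat p_{i,n}-p_i| \geq x \mid p) \leq a e^{-bnx^2}$ for all $x>0$, with constants $a,b>0$. In that case
\[
\E\{(\hat p_{i,n}-p_i)^4 \mid p\} \leq \int_0^\infty 4x^3 a e^{-bnx^2}\,dx=\frac{2a}{b^2n^2},
\]
so only the constant $3$ in Lemma~\ref{lemma:moment} changes. The same is true if the estimate has an additional bias which is uniformly $O(n^{-1/2})$.
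\item Random lengths need not obey a uniform bound. It suffices that $\E\{g_i(n)^4 \mid p\} \leq c^4n^{4\gamma}$ for a constant $c$ and all $i$ and $n$.
\end{enumerate}

\section{Extension to dependent hypotheses}
\label{sec:dependent}
The model of Section~\ref{sec:finite} specifies the conditional law of each stream of simulations, but not how the streams are related to one another. Theorem~\ref{thm:main} thus remains valid if, for example, the same random permutations are used for all hypotheses. Independence of the p-values serves only to ensure the following.

\begin{condition}
\label{condition:joint}
The vector $p$ has a bounded density on $[0,1]^m$.
\end{condition}

Under Conditions~\ref{condition:ci} and~\ref{condition:joint}, the proof in Appendix~\ref{sec:proof} applies unchanged and gives $\E(\tau_{(m-s)})<\infty$ for $2 \leq s<m$.

Two examples mark the limits of the result. In both, take lengths $g_i(n) \geq n^{-1/2}$, which Condition~\ref{condition:ci} permits. The requirement $g_i(n)<D_i/2$ then forces $\tau_i \geq 4D_i^{-2} \geq 4(p_i-\alpha_1)^{-2}$. If $p_1=\cdots=p_m$ is uniform on $[0,1]$, even $\tau_{(1)}$ has infinite mean, so bounded marginal densities alone are not enough. If the p-values are independent and uniform, then
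\[
\tau_{(m-1)} \geq \min(\tau_1,\tau_2) \geq \frac{4}{(p_1-\alpha_1)^2+(p_2-\alpha_1)^2}.
\]
The right-hand side has infinite mean because $\|x\|^{-2}$ is not integrable at the origin of the plane. Hence the theorem does not extend to $s=1$.

\section{Conclusions}
\label{sec:conclusions}
Theorem~\ref{thm:main} follows by taking the expectation of inequality \eqref{eq:pathwise} below, which contains one free exponent $\theta$. Integrating over the p-values requires $\theta<1$, and summing over time requires $3\gamma\theta<-1$, where the factor $3$ counts the pending decisions. Both can be met exactly when $\gamma<-1/3$, which accounts for the exponent in Condition~\ref{condition:ci}. The argument is aimed at finiteness, and its constants are too crude to predict the effort of an algorithm for large $m$.

\appendix
\section{Appendix}
The only inequality quoted below is Jensen's, in the form $\E(Z^q \mid p) \leq \{\E(Z^4 \mid p)\}^{q/4}$ for $Z \geq 0$ and $0<q \leq 4$. All series have non-negative terms, so they may be interchanged with expectations.

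\subsection{Auxiliary lemmas}
\label{sec:lemmas}

\begin{lemma}
\label{lemma:moment}
For all $i$ and $n$, $\E\{(\hat p_{i,n}-p_i)^4 \mid p\} \leq 3n^{-2}$.
\end{lemma}
\begin{proof}
Given $p$, the variable $n(\hat p_{i,n}-p_i)$ is a sum of $n$ independent copies of a centred variable $Y$ with $|Y| \leq 1$. Its fourth moment is $n\E(Y^4)+3n(n-1)\{\E(Y^2)\}^2 \leq 3n^2$.
\end{proof}

\begin{lemma}
\label{lemma:distance}
If $p$ has a density bounded by $V$ and $0<\theta<1$, then $\E\{(D_1 \cdots D_m)^{-\theta}\}<\infty$.
\end{lemma}
\begin{proof}
Since $D_i^{-\theta} \leq \sum_j |p_i-\alpha_j|^{-\theta}$, the expectation is at most $V\bigl(\sum_j \int_0^1|x-\alpha_j|^{-\theta}\,dx\bigr)^m<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
\begin{proof}
Capping the lengths at $1$ changes no $\tau_i$, so by Condition~\ref{condition:ci} one may assume that $g_i(n) \leq cn^\gamma$ for a constant $c$ and all $i$ and $n$. As $\gamma<-1/3$, there is a $\theta \in (0,1)$ with $3\gamma\theta<-1$. Put
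\[
R_n=\max_{1 \leq i \leq m}\max\{|\hat p_{i,n}-p_i|,\ g_i(n)\}.
\]

If $1 \leq n<\tau_{(m-s)}$, then, as $s \geq 2$, there are three indices $i$ with $\tau_i>n$, and each of them has $D_i \leq 2R_n$. The remaining $D_i$ are at most $1$, so $D_1 \cdots D_m \leq (2R_n)^3$. This product is almost surely positive. Every such $n$ therefore contributes at least $1$ to the series below, and
\begin{equation}
\label{eq:pathwise}
\tau_{(m-s)} \leq 1+\sum_{n=1}^\infty \frac{(2R_n)^{3\theta}}{(D_1 \cdots D_m)^{\theta}},
\end{equation}
whether or not the left-hand side is finite.

Bounding the maximum by a sum, Lemma~\ref{lemma:moment} and $\gamma>-1/2$ give
\[
\E(R_n^4 \mid p) \leq m(3n^{-2}+c^4n^{4\gamma}) \leq (Kn^\gamma)^4, \qquad K=\{m(3+c^4)\}^{1/4},
\]
and hence $\E(R_n^{3\theta} \mid p) \leq (Kn^\gamma)^{3\theta}$ by Jensen's inequality. The $D_i$ are functions of $p$, so taking the expectation of \eqref{eq:pathwise}, first given $p$, yields
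\[
\E(\tau_{(m-s)}) \leq 1+(2K)^{3\theta}\,\E\{(D_1 \cdots D_m)^{-\theta}\}\sum_{n=1}^\infty n^{3\gamma\theta}.
\]
The expectation on the right is finite by Lemma~\ref{lemma:distance}, since $p$ has a bounded density, and the series converges because $3\gamma\theta<-1$.
\end{proof}

\end{document}
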